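\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Rrel}{\mathcal{R}}
\newcommand{\Loc}{\mathsf{L}}
\newcommand{\Glo}{\mathsf{G}}
\newcommand{\eos}{{\dashv}}
\newcommand{\Hop}{\mathrm{Hop}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Prev}{\operatorname{Prev}}
\newcommand{\Once}{\operatorname{Once}}
\newcommand{\bits}{\{0,1\}}

\title{The Width Cost of Layer Order in Transformers\\ with Sliding-Window and Sharp Attention}
\author{Claude}
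\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can additional depth make up for placing a transformer's layers in the wrong order?
We consider causally masked, finite-precision transformers without positional embeddings that combine sliding-window layers with sharp soft-attention layers.
Nowak, Cotterell, and Boumasmoud show that, under free wiring, a single round (window layers followed by sharp layers) recognizes every language that any order can.
We keep arbitrary position-wise maps and unlimited depth, and determine what this costs in width, measured in bits of the residual stream.
Following $k\geq2$ pointers of $n$ bits each takes width $\log n+O(1)$ with $k$ rounds.
With fewer rounds it takes width at least $n$, and $n+O(1)$ suffices.
Rearranging a constant-width model of depth $D$ into $r$ rounds requires width $\Theta(1+D/r)$ in the worst case.
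Finally, one pattern of alternation simulates another, at a width depending only on the original width, exactly when it contains the other as a subword.
The lower bounds hold for every global attention mechanism with finite, partially ordered memory.
They do not cover full left-to-right soft attention.
\end{abstract}

\section{Introduction}
We ask how the order of local and global attention layers limits the languages that a transformer can recognize.
\citet{nowak} classify finite-precision causal transformers without positional embeddings (NoPE) by the semigroups of their heads.
Window attention gives the definite languages, and sharp soft attention gives the $\Rrel$-trivial languages.
Together they give the locally $\Rrel$-trivial languages.
Under a free-wiring assumption, this last class is reached in a single \emph{round}, that is, with all window layers below all sharp layers.
In this classification, further alternation has no value.

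Free wiring, however, allows the residual stream to grow with the language.
We show that the one-round result cannot do without this allowance, even though the two unmixed results can.
Over a fixed alphabet, a residual stream of constant size suffices for all definite languages and for all $\Rrel$-trivial languages.
It suffices for all locally $\Rrel$-trivial languages if the layers may alternate freely (Proposition~\ref{prop:constant}).
With a bounded number of rounds, no constant size suffices, already over three letters.
Throughout, depth and the number of heads are unrestricted, position-wise maps are arbitrary, and \emph{width} is the number of bits in the residual stream.

The main example is a lookup task.
The input lists records that map $n$-bit sources to $n$-bit targets, and the model must follow a pointer through $k\geq 2$ of them.
With $k$ rounds, width $\log n+O(1)$ and depth $O(kn)$ are enough.
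With $k-1$ rounds, the width must be at least $n$ at every depth, which is within an additive constant of what one round achieves (Theorem~\ref{thm:hop}).
The same task shows that rearranging a constant-width model of depth $D$ into $r$ rounds costs width $\Theta(1+D/r)$ in the worst case (Theorem~\ref{thm:tradeoff}).
For the parity of the largest of a list of $n$-bit numbers, the cost falls gradually: the least width with $r\leq n$ rounds is $n/r+O(1)$ (Theorem~\ref{thm:max}).
We then compare all patterns of alternation.
Either one pattern is a subword of another, and converting to the latter is free, or the cost is not bounded by any function of the original width (Theorem~\ref{thm:orders}).

The lower bounds share one mechanism.
A stack of sharp layers may have an enormous memory, but at width $b$ it reads at most $2^b$ different symbols.
A few records therefore suffice to show it every symbol that any record could produce.
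Repeating these records drives it into a state that no record can change.
We apply this argument to each stack in turn, from the bottom up.

\section{Algebraic Preliminaries}
Logarithms are binary, and $[\,\cdot\,]$ denotes the truth value of a condition.
Constants in $O(\cdot)$ are absolute unless stated otherwise.
A \emph{subword} is a subsequence that need not be contiguous.
An input $w\in\Sigma^*$ is presented with an end marker, as $w\eos=x_1x_2\cdots x_{|w|+1}$.
The \defn{$\ell$-window} at position $t$ is $x_{t-\ell}\cdots x_t$, with blanks at positions below $1$.

\begin{definition}
A \defn{machine} is a finite Mealy transducer: its output and next state depend on its current state and input symbol.
A symbol is a \defn{loop} at a state if it leaves that state unchanged.
The \defn{table} of a state is its map from input symbols to outputs.
A machine is \defn{partially ordered} if it never returns to a state that it has left.
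\end{definition}

Equivalently, the number of state changes of a partially ordered machine is bounded independently of the input.
Serial and parallel compositions of such machines are therefore partially ordered.
We use the following standard descriptions of the three language classes.

\begin{fact}[\citealp{stiffler,bf,straubing}]\label{fact:classes}
A language $\lang$ is
\begin{enumerate}
\item definite if and only if, for some $\ell$, the last $\ell$-window of $w\eos$ determines $[w\in\lang]$;
\item $\Rrel$-trivial if and only if some partially ordered machine reading $w\eos$ has last output $[w\in\lang]$;
\item locally $\Rrel$-trivial if and only if, for some $\ell$, some partially ordered machine reading the successive $\ell$-windows of $w\eos$ has last output $[w\in\lang]$.
\end{enumerate}
\end{fact}

\section{Hybrid Transformers of Bounded Width}
We adopt the assumptions of \citet{nowak}: finite precision, causal masking, no positional embeddings, and left-to-right evaluation.

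\subsection{Layers, Blocks, and Rounds}
For each query, a \defn{sharp head} accumulates the numerator and denominator of soft attention over the strict prefix.
It discards any update that leaves the rounded denominator unchanged.
It outputs the quotient, or $0$ if the accumulator is $(0,0)$.
Every change of its state increases some denominator, so a sharp head is partially ordered \citep{nowak}.
As in that paper, a score of $0$ has weight $1$, and a sufficiently negative score has weight $0$.

\begin{definition}[Hybrid transformer]
A \defn{hybrid} of \defn{width} $b\geq1$ consists of an encoder $\Sigma\cup\{\eos\}\to\bits^b$, a finite sequence of layers over $\bits^b$, and a decoder $\bits^b\to\bits$ that gives the verdict at the end marker.
Each layer has one of two types.
\begin{itemize}
\item A \defn{local} layer ($\Loc$) has a sliding window of size one. Its output at position $t$ is an arbitrary function of its inputs at $t$ and $t-1$, with a blank at position $0$.
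\item A \defn{global} layer ($\Glo$) has finitely many sharp heads, with arbitrary query, key, and value maps. Its output at $t$ is an arbitrary function of its input and its head outputs at $t$.
\end{itemize}
The \defn{depth} is the number of layers.
\end{definition}

This is the freely wired model with a bound on the residual stream alone.
For example, model dimension $d$ in a $16$-bit format gives $b=16d$.
Because the verdict is read at the end marker, it depends only on the head states reached after $w$.

\begin{definition}[Profile]
A \defn{block} is a maximal run of layers of one type.
The \defn{profile} of a hybrid is the alternating word over $\{\Loc,\Glo\}$ that lists its blocks from the input upward.
For a profile $P$, let $W_P(\lang)$ be the least width of a hybrid that recognizes $\lang$ and whose profile is a subword of $P$, or $\infty$ if there is none.
The least width with $r$ \defn{rounds} is
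\[
W_r(\lang)=W_{(\Loc\Glo)^r}(\lang).
\]
\end{definition}

By the results of \citet{nowak}, every hybrid recognizes a locally $\Rrel$-trivial language, and $W_1(\lang)<\infty$ for every such language.

\subsection{Available Computations by Block Type}
A \defn{track} is one bit of the residual stream, viewed as a function of the position.
Position-wise Boolean operations on tracks are free.
One local layer computes
\[
\Prev(f)(t)=[\,t>1\text{ and }f(t-1)=1\,],
\]
and one global layer computes
\[
\Once(f)(t)=[\,f(s)=1\text{ for some }s<t\,].
\]
For the latter, give weight $1$ and value $1$ to the positions where $f=1$, and weight $0$ to the others.

We use two lemmas, which are proved in full in Appendix~\ref{app:blocks}.

\begin{lemma}[Blocks]\label{lem:blocks}
Consider a transduction from $b_1$ input tracks to $b_2$ output tracks.
\begin{enumerate}
\item If it is a function of a bounded window, local layers compute it.
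\item If it is given by a partially ordered machine, global layers compute it.
\end{enumerate}
In both cases, width $b_1+b_2+O(1)$ suffices and the input tracks are preserved.
\end{lemma}
\begin{proof}[Proof sketch]
Test the possible windows, or the possible paths of the machine, one after another on the same scratch tracks.
\end{proof}

\begin{lemma}[Flattening]\label{lem:flatten}
The transduction computed by any $D$ layers of width $b$ is computed by one round of width $(D+2)b+O(1)$.
\end{lemma}
\begin{proof}[Proof sketch]
Pass the whole $D$-window to the global block.
This block needs to remember the contents of the local layers only for $D$ steps after each change of a global state.
\end{proof}

\begin{proposition}\label{prop:constant}
At width $\log(|\Sigma|+1)+O(1)$, local layers recognize every definite language over $\Sigma$, global layers recognize every $\Rrel$-trivial language, and hybrids with unrestricted profiles recognize every locally $\Rrel$-trivial language.
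\end{proposition}
\begin{proof}
The first two claims follow from Fact~\ref{fact:classes} and Lemma~\ref{lem:blocks}.
For the third, apply the construction of Lemma~\ref{lem:blocks}(2) to a machine that reads windows.
That construction consults the current symbol only through yes-or-no tests, one at a time.
Compute each test when it is needed, using Lemma~\ref{lem:blocks}(1) with one output track.
\end{proof}

\section{From Ordered Memory to Width Bounds}
Fix a hybrid of width $b$ with global blocks $G_1,\dots,G_r$, numbered from the bottom.
Each $G_j$ is a partially ordered machine over $\bits^b$.
Let $\ell\geq1$ be at least the total number of local layers.

\begin{fact}[Locality]\label{fact:local}
Consider a block, or the decoder, with $a\leq\ell$ local layers below it, and let $t>a$.
Suppose that the global blocks below it do not change state at positions $t-a,\dots,t-1$.
Then its input at $t$ is determined by their tables and by $x_{t-a}\cdots x_t$.
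\end{fact}
\begin{proof}
At positions $t-a,\dots,t$, each of these global blocks applies one fixed table.
Each local layer extends the dependence by one position.
\end{proof}

We assume that $\Sigma$ contains a letter $0$, and call a word \defn{padded} if it ends in $0^\ell$.

\begin{definition}
Let $U$ be a finite nonempty set of padded words.
A padded word $w$ \defn{freezes $j$ blocks on $U$} if, while any word of $wU^*$ is read, none of $G_1,\dots,G_j$ changes state after position $|w|-\ell$.
\end{definition}

Every padded word freezes $0$ blocks.
The property is preserved if $w$ is replaced by a word of $wU^*$, or $U$ by a nonempty subset.

\begin{lemma}[Freezing]\label{lem:freeze}
Suppose that $w$ freezes $j-1$ blocks on $U$, where $1\leq j\leq r$.
There are nonempty sets $\Gamma(u)\subseteq\bits^b$, for $u\in U$, with the following property.
For every nonempty $C\subseteq U$ and every $w'\in wU^*$, some word of $w'C^*$ freezes $j$ blocks on
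\[
\overline{C}=\Bigl\{u\in U \Bigm| \Gamma(u)\subseteq\bigcup_{c\in C}\Gamma(c)\Bigr\}.
\]
\end{lemma}
\begin{proof}
Whenever $u\in U$ is read after a word of $wU^*$, it is preceded by $0^\ell$, and the lower global blocks are in their frozen states.
By Fact~\ref{fact:local}, $G_j$ receives the same string on every such occasion.
Let $\Gamma(u)$ be the set of symbols in this string.

Let $v$ be the concatenation of all words in $C$.
The block $G_j$ changes state only finitely often along $w'vvv\cdots$.
Hence there is an $e\geq1$ such that it stays in one state throughout the $e$-th copy of $v$.
Every symbol of $\bigcup_{c\in C}\Gamma(c)$ is a loop at that state.
Words of $\overline C$ send only such symbols to $G_j$, and they keep the lower blocks frozen.
Since $|v|\geq\ell$, the word $w'v^e$ freezes $j$ blocks on $\overline C$.
\end{proof}

The sets $\Gamma(u)$ do not depend on $w'$.
We may therefore choose $C$ first, and then move the input to a point where the words of $C$ are irrelevant to the language.

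\begin{corollary}\label{cor:freeze}
For every padded word $w$, some word of $wU^*$ freezes all global blocks on $U$.
If $w$ itself freezes all global blocks on $U$, then all words of $wU^*$ receive the same verdict.
\end{corollary}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:freeze} to each block with $C=U$.
For the second, Fact~\ref{fact:local} shows that the verdict is determined by the frozen tables and the window $0^\ell\eos$.
\end{proof}

\begin{remark}[Scope]\label{rem:scope}
All our lower bounds use just two properties of the layers: a local layer has a bounded window, and a global layer is a partially ordered machine.
They hold for larger windows, with $\ell$ the sum of the window sizes.
They also hold for the fixed-precision soft attention of \citet{lc25}, whose memory consists of symbol counts capped at a threshold; see \citet[Lemma~5.1]{rotary}.
\end{remark}

\section{Expressivity at Bounded Width}
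From now on, $\Sigma=\{0,1,\#\}$.

\subsection{The Value of One Round}

\begin{definition}[Pointer following]
Fix $n\geq1$.
A \defn{record} of a word is an occurrence of a factor $\#yz$ with $y,z\in\bits^n$.
Its \defn{source} is $y$ and its \defn{target} is $z$.
Records cannot overlap.
Read them from left to right while holding a pointer, initially $0^n$.
When the source of a record equals the pointer, replace the pointer by the target; this is a \defn{hop}.
The language $\Hop_{k,n}$ consists of the words that cause at least $k$ hops.
\end{definition}

\begin{lemma}\label{lem:hop}
The language $\Hop_{k,n}$ is recognized
\begin{enumerate}
\item at width $O(1)$ and depth $O(kn)$, with unrestricted profile;
\item at width $\log n+O(1)$ and depth $O(kn)$, with $k$ rounds;
\item at width $n+O(1)$, with one round.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
For (2), the $j$-th global block stores the pointer after hop $j$ and reports its $i$-th bit at the $i$-th position of each later source.
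The next local block checks that all $n$ bits agree.
Appendix~\ref{app:hop} gives all three constructions in full.
\end{proof}

\begin{theorem}\label{thm:hop}
Let $k\geq2$ and $n\geq1$. Then
\[
n\leq W_r(\Hop_{k,n})\leq n+O(1)\quad\text{for }1\leq r<k,
\qquad
W_k(\Hop_{k,n})\leq\log n+O(1).
\]
Moreover, for every $r$, the width $b=W_r(\Hop_{k,n})$ satisfies $r(b+1)2^b\geq n$.
In particular, for fixed $k$ and $n\to\infty$, we have $W_k(\Hop_{k,n})=(1+o(1))\log n$.
\end{theorem}
\begin{proof}
The upper bounds are given by Lemma~\ref{lem:hop}.
For the lower bounds, fix a hybrid of width $b$ with $r$ global blocks that recognizes $\Hop_{k,n}$.
Write $u_{y,z}=\#yz0^\ell$, and let $U$ be the set of all these words.

\emph{Fewer than $k$ global blocks.}
Suppose that $r<k$ and $b<n$.
For $j=0,\dots,r$, we construct a word $w_j\in0^\ell U^*$ that causes exactly $j$ hops and freezes $j$ blocks on $U$.
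Take $w_0=0^\ell$.

Given $w_{j-1}$, let $p$ be the pointer after it, and let $\Gamma(u)$ be the sets from Lemma~\ref{lem:freeze}.
For each symbol in $\bigcup_{u\in U}\Gamma(u)$, choose one word of $U$ that produces it.
The chosen words form a set $C$ with $\overline C=U$ and $|C|\leq2^b<2^n$.
Hence some $p'\in\bits^n$ is not the source of any word in $C$.
The word $w'=w_{j-1}u_{p,p'}$ causes exactly $j$ hops and leaves the pointer at $p'$.
Appending words of $C$ causes no further hop.
By Lemma~\ref{lem:freeze}, some $w_j\in w'C^*$ freezes $j$ blocks on $U$.

Now let $p$ be the pointer after $w_r$.
The word $w_r$ is not in $\Hop_{k,n}$, whereas $w_r(u_{p,p})^k$ is.
This contradicts Corollary~\ref{cor:freeze}.

\emph{Any number of global blocks.}
For $p\in\bits^n$, let $U_p=\{u_{y,z}\mid y\neq p\}$.
By Corollary~\ref{cor:freeze}, there is a word
\[
v_p\in 0^\ell\,u_{0^n,p}\,(u_{p,p})^{k-2}\,U_p^*
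\]
that freezes all global blocks on $U_p$.
It causes exactly $k-1$ hops and leaves the pointer at $p$.
For each global block, restrict its table after $v_p$ to the loops at its state.
This gives an $r$-tuple of partial maps on $\bits^b$, and there are at most $(2^b+1)^{r2^b}$ such tuples.

Suppose that $p\neq q$ give the same tuple.
Since $u_{p,p}\in U_q$, every global block receives only loops during the suffix $0^\ell u_{p,p}$ of $v_qu_{p,p}$.
For a position of the final $u_{p,p}$, the computation in Fact~\ref{fact:local} thus consults only the restricted tables.
By induction on the position and then on the block, the blocks receive the same symbols when $u_{p,p}$ follows $v_p$, and these symbols are again loops.
By Fact~\ref{fact:local}, $v_p$ and $v_pu_{p,p}$ receive the same verdict, although only the second is in the language.

The $2^n$ tuples are therefore distinct, which gives $r(b+1)2^b\geq n$.
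\end{proof}

In particular, for every $r$ and $b$, the locally $\Rrel$-trivial language $\Hop_{r+1,b+1}$ is not recognized with $r$ rounds at width $b$.
The one-round tightness result of \citet{nowak} thus fails at every fixed width, and no fixed number of additional rounds restores it.

\subsection{Exchanging Rounds for Width}

\begin{theorem}\label{thm:tradeoff}
Let $D,r\geq1$.
If a hybrid of width $b$ and depth at most $D$ recognizes $\lang$, then
\[
W_r(\lang)\leq(\lceil D/r\rceil+2)\,b+O(1).
\]
For every sufficiently large constant $b$, the maximum of $W_r(\lang)$ over these languages is $\Theta(1+D/r)$, with implied constants depending only on $b$.
\end{theorem}
\begin{proof}
Cut the hybrid into at most $r$ segments of at most $\lceil D/r\rceil$ layers, and apply Lemma~\ref{lem:flatten} to each.
This gives the upper bound.

By Lemma~\ref{lem:hop}(1), there is a constant $c$ such that $\Hop_{k,n}$ is recognized at width $c$ and depth at most $ckn$.
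Take $k=r+1$ and $n=\lfloor D/(ck)\rfloor$.
If $n\geq1$, Theorem~\ref{thm:hop} gives $W_r(\Hop_{k,n})\geq n=\Omega(1+D/r)$.
If $n=0$, then $D/r=O(1)$, and the lower bound holds because every width is at least $1$.
\end{proof}

For pointer following, the second through $(k-1)$-th rounds save at most a constant number of bits.
In the next example the saving is gradual.

\begin{definition}
An \defn{entry} of a word is a factor $\#y$ with $y\in\bits^n$, read as a binary number.
The language $\Max_n$ consists of the words whose largest entry is odd.
The maximum of no entries is $0$.
\end{definition}

Membership depends only on which factors of length $n+1$ occur, so $\Max_n$ is locally testable.

\begin{theorem}\label{thm:max}
For $1\leq r\leq n$, we have $n/r\leq W_r(\Max_n)\leq n/r+O(1)$.
\end{theorem}
\begin{proof}
For the lower bound, fix a recognizing hybrid of width $b$ with $r$ global blocks.
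Write $u_y=\#y0^\ell$, and let $U_I=\{u_y\mid y\in I\}$ for an interval $I$ of numbers.
We construct intervals $I_j$ with $|I_j|\geq2^{n-jb}$, and words $w_j$ that have maximum $\min I_j$ and freeze $j$ blocks on $U_{I_j}$.
Start with $I_0=\{0,\dots,2^n-1\}$ and $w_0=0^\ell$.

Given $w_{j-1}$, apply Lemma~\ref{lem:freeze}.
As $y$ increases through $I_{j-1}$, the sets
\[
\bigcup\{\Gamma(u_z)\mid z\in I_{j-1},\ z\leq y\}
\]
form an increasing chain of nonempty subsets of $\bits^b$.
They take at most $2^b$ values, so they are constant on a subinterval $I_j$ of size at least $|I_{j-1}|/2^b$.
Put $m=\min I_j$ and $C=\{u_z\mid z\in I_{j-1},\ z\leq m\}$.
Then $U_{I_j}\subseteq\overline C$, so some $w_j\in w_{j-1}u_mC^*$ freezes $j$ blocks on $U_{I_j}$.
Its maximum is $m$.

If $rb<n$, then $I_r$ contains $1+\min I_r$.
Appending this entry to $w_r$ changes the parity of the maximum, contrary to Corollary~\ref{cor:freeze}.

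For the upper bound, split each entry into $r$ digits of at most $\lceil n/r\rceil$ bits, most significant first.
The last position of an entry carries a status: \emph{less}, \emph{equal}, or \emph{greater}.
Before round $j$, the status compares the first $j-1$ digits of the entry with those of the maximum of the earlier entries.
Initially it is \emph{equal}.

The local block of round $j$ writes the $j$-th digit of the entry at this position.
The global block stores the $j$-th digit of the running maximum, initially $0$.
If the status is \emph{equal}, the block compares the two digits and updates the status.
If the status is then \emph{greater}, it overwrites the stored digit.
Each overwrite accompanies an increase of the maximum, so there are fewer than $2^n$ of them.
Let the machine count its overwrites and stop changing after $2^n$.
It is then partially ordered, and Lemma~\ref{lem:blocks} implements the round at width $\lceil n/r\rceil+O(1)$.
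The last block outputs the parity of its digit at the end marker.
\end{proof}

\subsection{Comparing All Layer Orders}
The number of rounds does not distinguish, for example, $\Loc\Glo\Loc$ from $\Glo\Loc\Glo$.
To compare arbitrary profiles, we treat the local and the global layers as two communicating players.

In the \defn{pointer-chasing game}, there are functions $g_1,\dots,g_r\colon\bits^n\to\bits^n$.
One player owns those of odd index and the other those of even index.
Let $i_0=0^n$ and $i_j=g_j(i_{j-1})$.
The answer is the last bit of $i_r$.
We need the following version of the bound of \citet{nw}, which is proved in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:game}
Suppose that a deterministic protocol has $r$ messages of $m$ bits each, and that message $j$ is sent by the player who does not own $g_j$.
If the last message always announces the correct answer, then $4r^3(m+n)\geq2^n$.
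\end{lemma}

\begin{theorem}\label{thm:orders}
Let $P$ and $Q$ be nonempty profiles.
If $P$ is a subword of $Q$, then $W_Q(\lang)\leq W_P(\lang)$ for every language $\lang$.
Otherwise, there are languages $\lang_1,\lang_2,\dots$ over $\{0,1,\#\}$ such that
\[
W_P(\lang_n)=O(1)\qquad\text{and}\qquad W_Q(\lang_n)\to\infty .
\]
\end{theorem}
\begin{proof}
The first claim holds by definition.
For the second, write $P=P_1\cdots P_r$.
Name the players $\Loc$ and $\Glo$, and give $g_j$ to player $P_j$.
Encode the functions of $\Glo$ by a binary string $\alpha$, and those of $\Loc$ by a binary string $\beta$, with lengths depending only on $P$ and $n$.
Consider inputs of the form
\begin{equation}\label{eq:input}
\alpha\,v\,\beta\,\#\,0^{rn-1}\eos,\qquad v\in\bits^*.
\end{equation}
The \emph{tail} consists of the last $rn+1$ positions.
Divide the $rn$ positions after $\#$ into $r$ consecutive slots of length $n$.

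\emph{Construction.}
Each block preserves the input letters and rewrites one message track.
Block $j$ reads $i_{j-1}$ from slot $j-1$, or uses $i_0$ if $j=1$, and writes $i_j$ in slot $j$.
If $P_j=\Loc$, this is a function of a window that covers $\beta$ and the part of the tail read so far.
If $P_j=\Glo$, use a machine that records the first $|\alpha|$ symbols, waits for $\#$, and records the $rn+1$ symbols starting there.
Its record only grows, so it is partially ordered.
The decoder reads the message track.

Fix the remaining outputs of the blocks arbitrarily, and let $\lang_n$ be the language recognized.
By Lemma~\ref{lem:blocks}, $W_P(\lang_n)=O(1)$.
On the inputs~\eqref{eq:input}, the verdict is the answer of the game.

\emph{Impossibility.}
Let $\overline P$ be obtained from $P$ by exchanging $\Loc$ and $\Glo$.
An alternating word that does not contain $P$ as a subword is a subword of $\overline P$.
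After inserting identity layers, it therefore suffices to consider a hybrid with profile $\overline P$ and width $b$ that recognizes $\lang_n$.

Let $U$ consist of all words $\beta0^\ell$.
By Corollary~\ref{cor:freeze}, for each $\alpha$ there is a word $w_\alpha\in\alpha0^\ell U^*$ that freezes all global blocks on $U$.
The players simulate the hybrid on $w_\alpha\beta\#0^{rn-1}\eos$, which has the form~\eqref{eq:input}.
No global block changes state during the factor $0^\ell\beta$ preceding the tail.
Thus player $\Glo$ knows the states of all global blocks at the start of the tail, without knowing $\beta$.

Player $\overline P_j$ sends message $j$.
It lists the outputs of block $j$ on the tail and, if this block is global, its frozen table.
The sender knows the inputs of block $j$ on the tail from the previous message; for $j=1$ they are fixed.
For a global block, these inputs and the frozen state determine the outputs.
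A local block also needs its inputs at some positions before the tail.
Player $\Loc$ computes these from $0^\ell\beta$ and the tables already received, by Fact~\ref{fact:local}; the dependence reaches at most $\ell$ positions before the tail.
In place of the last message, its sender announces the verdict.

Each message fits in $m=b(2^b+rn+1)$ bits, and the sender of message $j$ does not own $g_j$.
Lemma~\ref{lem:game} gives
\[
4r^3\bigl(b(2^b+rn+1)+n\bigr)\geq2^n .
\]
Since $r$ is fixed, $b\to\infty$ as $n\to\infty$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Language & Rounds & Least width\\
\midrule
$\Hop_{k,n}$ & $1\leq r<k$ & $n+O(1)$\\
$\Hop_{k,n}$, fixed $k\geq2$ & $r=k$ & $(1+o(1))\log n$\\
$\Max_n$ & $1\leq r\leq n$ & $n/r+O(1)$\\
hardest of constant width and depth $D$ & $r\geq1$ & $\Theta(1+D/r)$\\
any locally $\Rrel$-trivial language & unrestricted & $O(1)$\\
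\bottomrule
\end{tabular}
\caption{Width in bits for hybrids of window and sharp layers over $\{0,1,\#\}$, with arbitrary position-wise maps and unrestricted depth.}
\end{table}

\section{Related Work}
The model, and the fact that sharp heads are partially ordered, come from \citet{nowak}.
\citet{lc25,lc26} obtain the corresponding language classes through temporal logic.
These characterizations take a union over all widths, and in that union one round is as strong as any number.
The underlying algebraic fact is due to \citet{stiffler}; Lemma~\ref{lem:flatten} is a quantitative form of it.

The closest work on layer order is that of \citet{cooper}, who study hybrids of state-space and windowed-attention layers.
Their model classes fix the sequence of layers, the state size, the window length, and the size of intermediate tokens.
Our global layers are of a different kind, and our lower bounds restrict only the token size and the pattern of alternation.
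Multi-hop tasks have been used to study transformer depth by \citet{sanford} and \citet{chen}.
Their lower bounds apply when the depth is small, whereas ours hold at every depth.

Saturating a partially ordered automaton by repeating a word is a standard argument for $\Rrel$-trivial languages \citep{bf}.
What we add is the count of symbols at each interface between blocks, and the choice of a saturating set that the target language ignores.
\citet{henry} analyze fixed-precision transformers through partially ordered automata.
They move a marker forward with a constant number of global layers per step, a device that also appears in Appendix~\ref{app:hop}.
Lemma~\ref{lem:game} follows the argument of \citet{nw}; see also \citet{yehudayoff}.

\section{Discussion}
The three characterizations of \citet{nowak} that involve window and sharp attention depend on free wiring in different ways.
The two unmixed classes are reached at constant width.
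The mixed class is reached at constant width only with unboundedly many alternations.
For a constant-width model of depth $D$, moving all window layers to the bottom can require width linear in $D$, and never requires more.

The results have three limits.
The lower bounds concern exact recognition at all lengths, and the words that freeze a deep model may be long.
They require partially ordered global memory, so they say nothing about full left-to-right soft attention, whose memory can be rewritten.
The constructions use arbitrary position-wise maps and do not account for the size of feedforward networks or for normalization.

It remains open whether $W_r(\lang)$ can be computed, or approximated within a constant factor, from an automaton for $\lang$.
Theorems~\ref{thm:hop} and~\ref{thm:max} show that an answer must accommodate both an abrupt and a gradual dependence on $r$.

\appendix

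\section{Available Computations by Block Type}\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Write $\sigma_t$ for the input symbol at position $t$.

(1) To test whether the window is $c_0\cdots c_\ell$, set $f=[\sigma_t=c_0]$.
For $i=1,\dots,\ell$, replace $f$ by $\Prev(f)\wedge[\sigma_t=c_i]$.
If the window begins with blanks, start at its first nonblank symbol and also require $\neg\Prev(1)$ there, which holds only at position $1$.
Write the required output wherever the test succeeds.
Then reuse the scratch tracks for the next window.
Exactly one test succeeds at each position.

(2) Consider a path
\[
q_0\xrightarrow{c_1}q_1\xrightarrow{c_2}\cdots\xrightarrow{c_h}q_h,\qquad h\geq0,
\]
that starts at the initial state and uses no loops.
There are finitely many such paths.
Define tracks by $E_0=1$ and
\begin{align*}
S_i&=E_i\wedge\neg\Once\bigl(E_i\wedge[\sigma_t\text{ is not a loop at }q_i]\bigr),\\
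E_{i+1}&=\Once\bigl(S_i\wedge[\sigma_t=c_{i+1}]\bigr).
\end{align*}
By induction, $E_i(t)=1$ exactly when the list of non-loop transitions taken before $t$ begins with the first $i$ transitions of the path.
Likewise, $S_i(t)=1$ exactly when the list consists of these $i$ transitions.

Each of these tracks is computed from the preceding one and a single test of $\sigma_t$, so $O(1)$ scratch tracks suffice.
Where $S_h=1$, write the output of $q_h$ on $\sigma_t$, one bit at a time.
Then continue with the next path.
Exactly one path succeeds at each position.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flatten}]
The local block writes the $D$-window of the input at each position, using $(D+1)b$ tracks.
Blanks may be written as zeros, since they will not be consulted.

We describe a machine that reads these windows.
Its state contains the tuple $s$ of states of the original global layers and a counter $c\in\{0,\dots,D\}$.
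When $c>0$, it also contains the previous input of each original local layer.
The counter starts at $D$ and is reset to $D$ whenever $s$ changes.
At every other step it decreases by one, unless it is already $0$.

If $c>0$, the machine holds the complete state of the original layers and simulates one step.
If $c=0$, at least $D$ positions have been read, and $s$ did not change at the last $D$ of them.
On the current window, each global layer therefore acts by its table.
As there are at most $D$ local layers, $s$ and the window determine the current input and output of every layer.
In either case, the machine can compute its output and its next state.

On any sequence of windows, consistent or not, each step advances $s$, or fixes $s$ and decreases $c$, or leaves the entire state unchanged.
Since $s$ never returns to an earlier value, the machine is partially ordered.
Lemma~\ref{lem:blocks}(2) implements it at width $(D+1)b+b+O(1)$.
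\end{proof}

\section{Hybrids for Pointer Following}\label{app:hop}

\begin{proof}[Proof of Lemma~\ref{lem:hop}]
All three constructions keep the input letters and begin by computing
\[
B=[x_t=1],\qquad Y=\Prev^n(B)
\]
with $n$ local layers.
Let $\tau_j$ be the last position of the record that causes hop $j$.
Set $\tau_0=0$, and $\tau_j=\infty$ if there is no such record.
We compute the tracks $F_j=[t>\tau_j]$, starting from $F_0=1$.
The verdict is the value of $F_k$ at the end marker.

\emph{Reading the pointer.}
We have $\Once^i(F_j)=[t>\tau_j+i]$.
For $j\geq1$ and $1\leq i\leq n$, put
\[
p_{j,i}=\Once\bigl(Y\wedge\Once^{i-1}(F_j)\wedge\neg\Once^i(F_j)\bigr),
\]
and put $p_{0,i}=0$.
The last two conjuncts select position $\tau_j+i$.
There, $Y$ equals $B(\tau_j-n+i)$, the $i$-th bit of the target.
Hence $p_{j,i}(t)$ is the $i$-th bit of the pointer after hop $j$ whenever $t>\tau_j+i$.
This inequality holds at the $i$-th source position of every later record.
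The tracks $p_{j,1},\dots,p_{j,n}$ can be produced in turn on $O(1)$ tracks, with $O(1)$ global layers each.

(1) Given $F_j$, set $A_0=F_j\wedge[x_t=\#]$ and
\begin{equation}\label{eq:scan}
A_i=
\begin{cases}
\Prev(A_{i-1})\wedge[x_t\in\bits]\wedge[B=p_{j,i}],&1\leq i\leq n,\\
\Prev(A_{i-1})\wedge[x_t\in\bits],&n<i\leq2n.
\end{cases}
\end{equation}
The track $A_{2n}$ marks the ends of those records after $\tau_j$ whose source is the pointer after hop $j$.
The first of them is $\tau_{j+1}$, so $F_{j+1}=\Once(A_{2n})$.
Compute each $p_{j,i}$ just before $A_i$, and overwrite tracks that are no longer needed.
This takes $O(1)$ tracks, and $O(n)$ layers per hop.

(2) The first local block also computes $I(t)\in\{0,\dots,n\}$, the distance from $t$ to the nearest earlier $\#$, or $0$ if there is none within distance $n$.
To do so, shift a copy of $[x_t=\#]$ a total of $n$ times and record the first step at which it is $1$.
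This takes $n$ layers and $\log n+O(1)$ tracks.

The global block of round $j$ computes $F_j$ and then accumulates the single track
\[
M_j=\bigvee_{i=1}^n\bigl([I=i]\wedge p_{j,i}\bigr).
\]
Put $M_0=0$.
The local block of round $j+1$ runs~\eqref{eq:scan} with $M_j$ in place of every $p_{j,i}$.
This does not change the result, because $A_{i-1}(t-1)=1$ implies $I(t)=i$ for $i\leq n$.
Each of the $k$ rounds has $O(n)$ layers.

(3) The local block marks the last position of each record and computes the $n$ tracks $\Prev^{2n-1}(B),\dots,\Prev^{n}(B)$.
At a marked position, they spell the source.
A machine holds the pointer and the number of hops.
When a marked source matches the pointer, it increments the count and reads the new pointer from $Y$ at the next $n$ positions.
It finishes before another record ends.
After the $k$-th hop it stops changing and outputs $1$.
The machine changes state at most $k(n+1)$ times, so it is partially ordered.
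Lemma~\ref{lem:blocks} gives width $n+O(1)$.
\end{proof}

\section{The Pointer-Chasing Bound}\label{app:game}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Choose all values of all $g_j$ independently and uniformly, and put $N=2^n$.
Let $\mu_j$ be message $j$, and let
\[
\Pi_j=(\mu_1,i_1,\dots,\mu_j,i_j).
\]
Each item in this list is a function of the earlier items and of one player's input.
Conditioned on any initial part of the list, the two inputs are therefore independent.

Let $\Delta_j$ be the expected total variation distance between the law of $i_j$ given $\Pi_{j-1}$ and the uniform law.
Then $\Delta_1=0$.
Write $\Xi=(\Pi_{j-1},\mu_j)$.
Given $\Pi_{j-1}$, the values $i_j$ and $\mu_j$ are computed by different players.
Thus the law of $i_j$ given $\Xi$ equals its law given $\Pi_{j-1}$.

Let $j<r$.
For $i\in\bits^n$, let $\delta_i(\Xi)\in[0,1]$ be the distance from uniform of $g_{j+1}(i)$ given $\Xi$.
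Given $\Xi$, the function $g_{j+1}$ is independent of $i_j$, because $g_j$ and $g_{j+1}$ have different owners.
Hence
\[
\Delta_{j+1}
=\mathbb{E}\sum_i\Pr[i_j=i\mid\Xi]\,\delta_i(\Xi)
\leq\Delta_j+\frac1N\sum_i\mathbb{E}\,\delta_i(\Xi).
\]
The values $g_{j+1}(i)$ are independent, and $\Xi$ has at most $r(m+n)$ bits.
Their mutual informations with $\Xi$ therefore sum to at most $r(m+n)$.
By Pinsker's inequality and concavity of the square root,
\[
\Delta_{j+1}\leq\Delta_j+\sqrt{r(m+n)/N}.
\]
Finally, $\mu_r$ is independent of $i_r$ given $\Pi_{r-1}$.
The announced answer is thus correct with probability at most
\[
\tfrac12+\Delta_r\leq\tfrac12+r\sqrt{r(m+n)/N}.
\]
This probability is $1$, so $4r^3(m+n)\geq N$.
\end{proof}

\end{document}
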